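\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\ms}{\mathrm{ms}}
\newcommand{\f}{\mathrm{f}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{A short proof of the $L^2$ error bound for multiscale\\ differential Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

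\begin{document}
\maketitle

\begin{abstract}
We consider the differential Riccati equation of a linear quadratic regulator problem with a rough, symmetric, uniformly elliptic diffusion coefficient and bounded input and output operators. M\aa lqvist, Persson and Stillfjord showed that its discretization by localized orthogonal decomposition, with mesh size $H$ and patches of sufficiently many layers, differs from the fine-scale solution by at most $CH^2(\log H^{-1}+t^{-1})$ in the $L^2$ operator norm. We give a short and complete derivation of this bound from the elliptic error estimate. The Riccati error is written exactly as the difference of two polarized cost functionals at the same pair of inputs. What remains is a linear problem, which is handled by one resolvent identity. The proof uses no parabolic energy estimates, no Riccati integral equation and no Gr\"onwall argument. As a supplement, we remove the logarithm under a slightly stronger condition on the patches.
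\end{abstract}

\section{Introduction}
A linear quadratic regulator (LQR) problem asks for the input $u$ that steers the system
\begin{equation*}
  \dot x = \Ac x + \Bc u, \quad x(0) = x_0, \qquad y = \Cc x,
\end{equation*}
at the lowest cost
\begin{equation*}
  \int_0^T (\Qc y,y) + (\Rc u,u)\,\dd t + (\Gc x(T),x(T)).
\end{equation*}
The answer is the feedback $u(t) = -\Rc^{-1}\Bc^*X(T-t)x(t)$, see e.g.~\cite{BDDM,LT2000}, in which $X$ solves the differential Riccati equation (DRE)
\begin{equation}\label{eq:DRE}
  \dot X = \Ac^*X + X\Ac + \Cc^*\Qc\Cc - X\Bc\Rc^{-1}\Bc^*X, \qquad X(0) = \Gc.
\end{equation}

When $\Ac$ is a diffusion operator with a rapidly varying coefficient, the finite element method (FEM) is accurate only on very fine meshes. The localized orthogonal decomposition (LOD)~\cite{MP2014,HM} replaces the fine space by a subspace which is adapted to the coefficient and has the dimension of a coarse space with mesh size $H$. M\aa lqvist, Persson and Stillfjord applied it to~\eqref{eq:DRE} with bounded $\Bc$ and $\Cc$. Their main theorem~\cite[Theorem~4.5]{MPS} states that, for patches of $k\sim\log H^{-1}$ layers, the fine-scale and LOD solutions satisfy
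\begin{equation}\label{eq:goal}
  \norm{X_h(t) - X_\ms(t)}_{\Lc(L^2)} \le CH^2\big(\log H^{-1} + t^{-1}\big), \qquad 0<t\le T,
\end{equation}
with $C$ independent of the variations of the coefficient.

The proof in~\cite{MPS} starts from the elliptic LOD estimate. A parabolic estimate for nonsmooth data is deduced from it in outline, by reference to the time-weighted energy arguments of~\cite[Chapter~3]{Thomee} and~\cite{MPe}, and a uniform bound on the discrete Riccati solutions is stated. The integral forms of the two DREs are then subtracted, the difference is split into eight terms, and Gr\"onwall's lemma is applied.

Our main contribution is a shorter route from the same elliptic estimate to~\eqref{eq:goal}. Let $J_h$ and $J_\ms$ be the polarized costs of the two discrete problems on $[0,t]$, and let $u_h$ and $u_\ms$ be their optimal inputs. One differentiation shows that
\begin{equation}\label{eq:key}
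  \big((X_h(t)-X_\ms(t))x_0,x_0\big) = J_h(u_h,u_\ms) - J_\ms(u_h,u_\ms).
\end{equation}
The same inputs appear in both terms. Hence the input costs cancel, and it only remains to compare two linear parabolic equations with identical data. The Riccati error never appears on the right-hand side, so there is nothing to absorb. The same differentiation gives global existence and the uniform bound. For the linear comparison, we express the resolvents through the elliptic solution operators, so that their difference is the elliptic error between two factors of norm at most $\sqrt2$.

We note that both tools are classical. Kroller and Kunisch~\cite{KK} proved a bound of the form~\eqref{eq:goal} for the FEM, and it is still the spatial estimate used in the recent analysis~\cite{HSA}. As described in~\cite[Remark~2.6]{HSA}, their proof also passes from the DRE to the control problem. Riccati solutions are commonly compared by using the optimal control of each problem as a competitor in the other, see e.g.~\cite{LT1991,NBS} for algebraic equations. The equality~\eqref{eq:key} takes the place of the resulting pair of inequalities, and it rests on a polarized version of the textbook completion of squares. Deriving semigroup errors from resolvent errors by a contour integral goes back at least to Fujita and Mizutani~\cite{FM}; see also~\cite[Proposition~4.1.2.1]{LT2000} and, for homogenization, \cite{Meshkova}. We claim only the way in which these ideas are arranged, and none of the results in this paragraph is used below.

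The paper is organized as follows. Sections~\ref{sec:setting} and~\ref{sec:space} recall the problem and its discretization, and Section~\ref{sec:errors} contains the whole proof of~\eqref{eq:goal}. In Section~\ref{sec:general} we show that a slightly stronger condition on $k$ removes the logarithm. The separate energy-norm estimate of~\cite{MPS}, which requires additional assumptions, is not treated here.

\section{Setting}\label{sec:setting}
Let $\Omega\subset\R^d$, $d\le3$, be a bounded polygonal or polyhedral domain, write $L^2=L^2(\Omega)$ and $V=H^1_0(\Omega)$, and let $U$ and $Z$ be real Hilbert spaces. The inner product and norm of $L^2$ are $(\cdot,\cdot)$ and $\norm{\cdot}$, and the latter symbol also denotes the norm of $\Lc(L^2)$. The operator $\Ac$ is given by $(\Ac v,w)=-a(v,w)$, where $a(v,w)=\int_\Omega\kappa\nabla v\cdot\nabla w$ on $V\times V$.

\begin{assumption}\label{ass:data}
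The coefficient $\kappa\in L^\infty(\Omega;\R^{d\times d})$ is symmetric, with eigenvalues in $[\alpha,\beta]\subset(0,\infty)$ almost everywhere. Further, $\Bc\in\Lc(U,L^2)$ and $\Cc\in\Lc(L^2,Z)$. The weights $\Qc\in\Lc(Z)$, $\Rc\in\Lc(U)$ and $\Gc\in\Lc(L^2)$ are self-adjoint and nonnegative, and $\Rc^{-1}\in\Lc(U)$.
\end{assumption}

This is~\cite[Assumption~2.1]{MPS} with the symmetry and signs of the LQR weights written out. They are implicit there, and without the signs the solutions need not exist on $[0,T]$. Remark~\ref{rem:signs} covers indefinite weights whenever the solutions stay bounded. We abbreviate
\begin{equation*}
  \Mc=\Cc^*\Qc\Cc, \qquad b=\norm{\Bc\Rc^{-1}\Bc^*}, \qquad \rho=\norm{\Gc}+T\norm{\Mc}, \qquad L=1+\sqrt{Tb\rho}.
\end{equation*}

\section{Spatial discretization}\label{sec:space}
For a finite-dimensional subspace $W\subset V$, let $P_W$ be the $L^2$-orthogonal projection onto $W$, and define $\Ac_W\colon W\to W$ by $(\Ac_Wv,w)=-a(v,w)$. The Galerkin approximation of~\eqref{eq:DRE} is the self-adjoint operator $X_W(t)$ on $W$ that satisfies $X_W(0)=P_W\Gc P_W$ and
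\begin{equation}\label{eq:DREW}
  (\dot X_Wv,w) = (X_Wv,\Ac_Ww)+(X_Ww,\Ac_Wv)+(\Mc v,w)-(\Rc^{-1}\Bc^*X_Wv,\Bc^*X_Ww)_U
\end{equation}
for all $v,w\in W$. We extend it by zero on $W^\perp$ to an operator on $L^2$. We also need the elliptic and parabolic solution operators
\begin{equation*}
  S_W=(-\Ac_W)^{-1}P_W \qquad\text{and}\qquad E_W(t)=\e^{t\Ac_W}P_W.
\end{equation*}
Both vanish on $W^\perp$, and $W$ has an orthonormal basis in which they are diagonal, with entries $\tau_j>0$ and $\e^{-t/\tau_j}$, respectively. In particular, they are self-adjoint on $L^2$, with $S_W\ge0$ and $0\le E_W(t)\le I$.

\subsection{Localized orthogonal decomposition}
Let $\Tc_H$ be a quasi-uniform triangulation of $\Omega$ with mesh size $H\le1$, let $\Tc_h$ be a shape-regular refinement of it, and let $\gamma$ stand for the mesh regularity constants. The corresponding spaces of continuous piecewise affine functions are $V_H\subset V_h\subset V$. In terms of the nodal basis $\{\varphi_i\}$ of $V_H$, the weighted Cl\'ement interpolant is $I_Hv=\sum_i(v,\varphi_i)(1,\varphi_i)^{-1}\varphi_i$. Its kernel $V_\f$ in $V_h$ is the $L^2$-orthogonal complement of $V_H$ in $V_h$.

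For $K\in\Tc_H$, let $V_\f^K$ consist of the functions in $V_\f$ that vanish outside the patch formed by $K$ and $k\ge1$ surrounding layers of coarse elements. For $v\in V_H$, define $Q_h^Kv\in V_\f^K$ by $a(Q_h^Kv,w)=\int_K\kappa\nabla v\cdot\nabla w$ for all $w\in V_\f^K$. The LOD space is
\begin{equation*}
  V_\ms=\{v-Q_hv: v\in V_H\}, \qquad Q_h=\sum_{K\in\Tc_H}Q_h^K.
\end{equation*}
We replace the subscript $W$ by $h$ or $\ms$ when $W=V_h$ or $W=V_\ms$. Thus $X_h$ and $X_\ms$ are the operators denoted by $\tilde X$ and $\tilde Y$ in~\cite{MPS}.

The only property of $V_\ms$ needed for the main theorem is the error estimate for the stationary diffusion equation~\cite[Theorem~3.7]{HM}; see also~\cite[Lemma~3.4]{MPe}. It states that there are $C>0$ and $\theta\in(0,1)$, depending only on $\Omega$, $\alpha$, $\beta$ and $\gamma$, such that
\begin{equation}\label{eq:elliptic}
  \norm{S_h-S_\ms}\le C(H+\delta)^2, \qquad \delta=k^{d/2}\theta^k.
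\end{equation}
As in~\cite{MPS}, the patches are chosen so that this is of order $H^2$.

\begin{assumption}\label{ass:patch}
The number of layers $k$ is such that $\delta\le c_0H$ for a fixed constant $c_0$.
\end{assumption}

This is the meaning of $k\sim\log H^{-1}$. It holds if $k\ge c\log H^{-1}$ with a fixed $c>1/\log\theta^{-1}$.

\section{Error analysis}\label{sec:errors}
From now on, $C$ is a generic constant that depends only on $T$, $\Omega$, $\alpha$, $\beta$, $\gamma$, $c_0$, $b$, $\norm{\Mc}$ and $\norm{\Gc}$. In particular, it is independent of $h$, $H$, $t$ and the variations of $\kappa$. By~\eqref{eq:elliptic} and Assumption~\ref{ass:patch}, we may fix such a constant $C_0\ge1$ with
\begin{equation*}
  \norm{S_h-S_\ms}\le\eta:=C_0H^2.
\end{equation*}

\subsection{Preliminaries}
The first lemma concerns the uncontrolled equation.

\begin{lemma}\label{lem:linear}
Under Assumptions~\ref{ass:data} and~\ref{ass:patch}, we have for $t>0$ that
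\begin{equation*}
  \psi(t):=\norm{E_h(t)-E_\ms(t)}\le\min(1,\eta/t), \qquad \Psi:=\int_0^T\psi(s)\,\dd s\le2\eta\log(1+T/\eta).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\Gamma=\{r\e^{\pm3\pi i/4}:r\ge0\}$, oriented upwards. For $z\in\Gamma$ and $\tau\ge0$ we have $|1+z\tau|\ge1/\sqrt2$, so $N_W(z)=(I+zS_W)^{-1}$ has norm at most $\sqrt2$ on the complexification of $L^2$. By the residue theorem, $\frac1{2\pi i}\int_\Gamma\e^{tz}\frac{\tau}{1+z\tau}\,\dd z$ equals $\e^{-t/\tau}$ if $\tau>0$, and it is zero if $\tau=0$. Hence $E_W(t)=\frac1{2\pi i}\int_\Gamma\e^{tz}S_WN_W(z)\,\dd z$. Since
\begin{equation*}
  S_hN_h-S_\ms N_\ms=N_h\big(S_h(I+zS_\ms)-(I+zS_h)S_\ms\big)N_\ms=N_h(S_h-S_\ms)N_\ms,
\end{equation*}
we obtain
\begin{equation}\label{eq:contour}
  E_h(t)-E_\ms(t)=\frac1{2\pi i}\int_\Gamma\e^{tz}N_h(z)(S_h-S_\ms)N_\ms(z)\,\dd z.
\end{equation}
Therefore $\psi(t)\le\frac{2\eta}{\pi}\int_0^\infty\e^{-rt/\sqrt2}\,\dd r\le\eta/t$. Also $\psi\le1$, because $0\le E_W(t)\le I$. Integrating $\min(1,\eta/s)\le2\eta/(\eta+s)$ gives the bound on $\Psi$.
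\end{proof}

The second lemma concerns one space $W$ at a time. Fix $t\in(0,T]$ and $x_0\in L^2$ with $\norm{x_0}=1$. By an input we mean a continuous function $u\colon[0,t]\to U$. Its state is
\begin{equation}\label{eq:state}
  x_W^u(s)=E_W(s)x_0+\int_0^sE_W(s-r)\Bc u(r)\,\dd r,
\end{equation}
the solution of $\dot x=\Ac_Wx+P_W\Bc u$, $x(0)=P_Wx_0$. The polarized cost of two inputs is the symmetric expression
\begin{equation*}
  J_W(u,v)=\int_0^t(\Mc x_W^u,x_W^v)+(\Rc u,v)_U\,\dd s+\big(\Gc x_W^u(t),x_W^v(t)\big).
\end{equation*}

\begin{lemma}\label{lem:cost}
Under Assumption~\ref{ass:data}, equation~\eqref{eq:DREW} has a unique solution on $[0,T]$, and $\norm{X_W}\le\rho$ there. For $t$ and $x_0$ as above, there is an input $u_W$ such that
\begin{equation}\label{eq:cost}
  (X_W(t)x_0,x_0)=J_W(u_W,v)\quad\text{for every input } v,
\end{equation}
and
\begin{equation}\label{eq:input}
  1+\int_0^t\norm{\Bc u_W}\,\dd s\le L, \qquad \max_{[0,t]}\norm{\Bc u_W}\le b\rho L.
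\end{equation}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:DREW} is a polynomial ODE for a symmetric matrix, so it has a unique maximal solution. Let $t\le T$ lie in its interval of existence, and write $X=X_W(t-s)$. Let $\xi(s)\in W$ solve the linear equation
\begin{equation*}
  \dot\xi=\Ac_W\xi+P_W\Bc u_W, \qquad u_W:=-\Rc^{-1}\Bc^*X\xi, \qquad \xi(0)=P_Wx_0,
\end{equation*}
so that $\xi$ is the state of $u_W$, and let $x=x_W^v$. When we differentiate $(X\xi,x)$ and insert~\eqref{eq:DREW}, the terms containing $\Ac_W$ cancel, leaving
\begin{align*}
  \frac{\dd}{\dd s}(X\xi,x)&=-(\Mc\xi,x)+(\Rc^{-1}\Bc^*X\xi+u_W,\Bc^*Xx)_U+(\Bc^*X\xi,v)_U\\
  &=-(\Mc\xi,x)-(\Rc u_W,v)_U.
\end{align*}
Integration over $[0,t]$ gives~\eqref{eq:cost}.

Let $m=(X_W(t)x_0,x_0)$. By~\eqref{eq:cost}, $m=J_W(u_W,u_W)=J_W(u_W,0)$. The weights are nonnegative, so $m\ge0$ and
\begin{equation*}
  2m=2J_W(u_W,0)\le J_W(u_W,u_W)+J_W(0,0)\le m+\rho.
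\end{equation*}
As $x_0$ is an arbitrary unit vector, $\norm{X_W(t)}\le\rho$. This excludes blow-up, so $X_W$ exists on $[0,T]$. Finally, $\int_0^t\norm{\Bc u_W}^2\,\dd s\le b\int_0^t(\Rc u_W,u_W)_U\,\dd s\le bm\le b\rho$, and the Cauchy--Schwarz inequality gives the first bound in~\eqref{eq:input}. Then $\norm{\xi}\le L$ by~\eqref{eq:state}, and the definition of $u_W$ gives the second.
\end{proof}

\subsection{The main theorem}
We now combine the two lemmas to obtain~\cite[Theorem~4.5]{MPS}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:patch} hold. Then, for $t\in(0,T]$,
\begin{equation*}
  \norm{X_h(t)-X_\ms(t)}\le CH^2\big(1+\log H^{-1}+\norm{\Gc}\,t^{-1}\big).
\end{equation*}
In particular, \eqref{eq:goal} holds, with a constant independent of $h$, $H$ and the variations of $\kappa$.
\end{theorem}

\begin{proof}
Let $\norm{x_0}=1$. We use~\eqref{eq:cost} on $V_h$ with $v=u_\ms$, and on $V_\ms$ with $v=u_h$. By symmetry,
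\begin{equation*}
  \big((X_h(t)-X_\ms(t))x_0,x_0\big)=J_h(u_h,u_\ms)-J_\ms(u_h,u_\ms),
\end{equation*}
and the terms containing $\Rc$ cancel. For either input $u\in\{u_h,u_\ms\}$, \eqref{eq:state} and~\eqref{eq:input} give
\begin{equation*}
  \norm{x_h^u(s)},\ \norm{x_\ms^u(s)}\le L, \qquad \norm{x_h^u(s)-x_\ms^u(s)}\le\psi(s)+b\rho L\Psi=:\omega(s).
\end{equation*}
Exchanging one state at a time in the terms containing $\Mc$ and $\Gc$, we find
\begin{equation*}
  \big|J_h(u_h,u_\ms)-J_\ms(u_h,u_\ms)\big|\le2L\Big(\norm{\Mc}\int_0^t\omega(s)\,\dd s+\norm{\Gc}\,\omega(t)\Big).
\end{equation*}
Since $X_h(t)-X_\ms(t)$ is self-adjoint, taking the supremum over $x_0$ yields
\begin{equation}\label{eq:explicit}
  \norm{X_h(t)-X_\ms(t)}\le2L\norm{\Gc}\,\psi(t)+2L\big(\norm{\Mc}+b\rho^2L\big)\Psi.
\end{equation}
By Lemma~\ref{lem:linear}, $\psi(t)\le C_0H^2/t$ and $\Psi\le2C_0H^2(\log(1+T)+2\log H^{-1})$. This proves the stated bound, and~\eqref{eq:goal} follows because $1\le T/t$.
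\end{proof}

\begin{remark}
The singular term is absent if $\Gc=0$, as observed in~\cite[Remark~4.6]{MPS}. The constants in~\eqref{eq:explicit} grow only polynomially in $T$, whereas Gr\"onwall's lemma introduces an exponential factor. Moreover, Lemma~\ref{lem:linear} and~\eqref{eq:explicit} hold for any two finite-dimensional subspaces of $V$ whose elliptic solution operators differ by at most $\eta$, since nothing else about the spaces was used.
\end{remark}

\begin{remark}\label{rem:signs}
The signs of the weights serve only to obtain existence and a priori bounds. Suppose that we drop them, and assume instead that $X_h$ and $X_\ms$ exist on $[0,T]$ with norms at most $\rho'$, which is the assertion of~\cite[Lemma~4.4]{MPS}. The proof of~\eqref{eq:cost} is unchanged. From $\frac{\dd}{\dd s}\norm{\xi}^2\le2b\rho'\norm{\xi}^2$ we get $\norm{\Bc u_W}\le\mu:=b\rho'\e^{b\rho'T}$. Hence~\eqref{eq:input} holds with $1+T\mu$ and $\mu$ on the right-hand sides, and Theorem~\ref{thm:main} follows as before, with $C$ depending also on $\rho'$.

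Some hypothesis of this kind is necessary. If $U=L^2$, $\Bc=\Rc=I$, $\Qc=0$ and $\Gc=-gI$, then $X_W$ is diagonal with entries satisfying $\dot p=-2p/\tau_j-p^2$, $p(0)=-g$. These blow up before time $T$ when $g$ is large.
\end{remark}

\section{Generalizations}\label{sec:general}
The logarithm enters~\eqref{eq:explicit} only through $\Psi$. We close by showing that it can be removed, using the known gain of one order in the LOD error for right-hand sides in $V$, cf.~\cite{MP2014,MP2015}. This section is not needed for Theorem~\ref{thm:main}.

Write $\norm{v}_a=a(v,v)^{1/2}$, and let $\hat Q_h$ be the $a$-orthogonal projection onto $V_\f$. We use three further published estimates:
\begin{equation}\label{eq:facts}
  \norm{w-I_Hw}\le CH\norm{w}_a, \qquad \norm{P_{V_H}w}_a\le C\norm{w}_a, \qquad \norm{(\hat Q_h-Q_h)v}_a\le C\delta\norm{v}_a,
\end{equation}
for $w\in V_h$ and $v\in V_H$. They are the interpolation estimate~\cite[(10)]{HM}, the $H^1$-stability of the $L^2$-projection on quasi-uniform meshes (see e.g.~\cite{BY}), and the localization estimate~\cite[Lemma~3.6]{HM} in the form~\cite[Lemma~3.3]{MPe}.

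\begin{proposition}
Let Assumption~\ref{ass:data} hold, and suppose that $\delta(1+\log H^{-1})\le c_0H$. Then
\begin{equation*}
  \norm{X_h(t)-X_\ms(t)}\le CH^2\big(1+\norm{\Gc}\,t^{-1}\big), \qquad 0<t\le T.
\end{equation*}
\end{proposition}

The condition is still met by $k\ge c\log H^{-1}$ with a fixed $c>1/\log\theta^{-1}$, since then $\delta=O(H^{1+\sigma})$ for some $\sigma>0$.

\begin{proof}
By~\eqref{eq:explicit} and Lemma~\ref{lem:linear}, it suffices to show that $\Psi\le CH^2$. Let $D=S_h-S_\ms$. Galerkin orthogonality gives $(Df,g)=a(Df,Dg)$ for $f,g\in L^2$. Taking $f=g$ shows that $\norm{Dg}_a\le\eta^{1/2}\norm{g}$, and hence $\norm{Df}\le\eta^{1/2}\norm{Df}_a$.

For $f\in V_h$, set $v=P_{V_H}S_hf$. Then $\norm{v}_a\le C\norm{f}$, and $S_hf=(v-\hat Q_hv)+w$ with $w\in V_\f$. Since $w$ is $a$-orthogonal to $v-\hat Q_hv$ and $L^2$-orthogonal to $V_H$,
\begin{equation*}
  \norm{w}_a^2=(f,w)=(f-I_Hf,w-I_Hw)\le CH^2\norm{f}_a\norm{w}_a.
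\end{equation*}
C\'ea's lemma with the competitor $v-Q_hv$ gives $\norm{Df}_a\le\norm{w}_a+\norm{(\hat Q_h-Q_h)v}_a$. By~\eqref{eq:facts}, therefore,
\begin{equation}\label{eq:super}
  \norm{Df}\le C\big(H^3\norm{f}_a+H\delta\norm{f}\big), \qquad f\in V_h,
\end{equation}
and this extends to complex-valued $f$.

For $z\in\Gamma$ and $W\in\{V_h,V_\ms\}$, put $F_W(z)=S_WN_W(z)$. This operator vanishes on $W^\perp$, and on $W$ it has the eigenvalues $(z+\lambda_j)^{-1}$, where $\lambda_j=1/\tau_j$. As $|z+\lambda_j|\ge\max(|z|,\lambda_j)/\sqrt2$, we have $\norm{F_Wg}\le\sqrt2|z|^{-1}\norm{g}$ and $\norm{F_Wg}_a\le\sqrt2|z|^{-1/2}\norm{g}$. Thus~\eqref{eq:super} yields
\begin{equation*}
  |z|\,\norm{DF_W(z)}\le C\big(H^3|z|^{1/2}+H\delta\big),
\end{equation*}
and the same bound holds for $F_W(z)D=(DF_W(\bar z))^*$. Since $N_W=I-zF_W$,
\begin{equation*}
  N_hDN_\ms=D-zDF_\ms-zF_hDN_\ms.
\end{equation*}
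The first term does not contribute to~\eqref{eq:contour}, because $\int_\Gamma\e^{tz}\,\dd z=0$. The other two give $\psi(t)\le C(H^3t^{-3/2}+H\delta t^{-1})$. Using this for $t\ge H^2$, and $\psi\le1$ otherwise, we conclude that $\Psi\le C\big(H^2+H\delta(1+\log H^{-1})\big)\le CH^2$.
\end{proof}

\end{document}
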